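# Exact limits of constant-sample property certification with non-adaptive local measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constantly many random Pauli measurements can certify the quantum properties of a known Haar-random state. Physical states, however, usually occupy a small part of Hilbert space. We determine how much of this confinement certification tolerates. Let a known $n$-qubit target be drawn at random from a known subspace of dimension $2^{sn}$, and fix $0<m<1$. If $s>(1+2m)/3$, then for every subspace, $O(1)$ copies measured in random Pauli bases certify, with constant robustness, that the state needs more than $2^{mn}$ gates. This holds even when mid-circuit measurements are allowed. If $s<(1+2m)/3$, then for some subspace every non-adaptive Pauli protocol needs exponentially many copies. The same line gives the thresholds $1/3$ for magic and $2/3$ for entanglement across a balanced cut. For circuit complexity, we also find the exact boundary under arbitrary non-adaptive single-qubit measurements. Finally, uniformly random local bases distinguish every pure state of geometric entanglement density above $1-1/(2\ln 2)$ from all fully separable states with $O(1)$ copies, and this constant is optimal.

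## I. Introduction

Certification asks whether a laboratory state has a desired property, given a classical description of the intended target. It is most useful when each qubit is measured separately and no outcome is fed forward within a copy. We call such measurements *non-adaptive*.

Huang, Preskill and Soleimanifar showed that these measurements certify almost all states with polynomially many copies [1]. Du, Liu, Huber, Liu and Ma then used projected ensembles to build witnesses for entanglement, magic and circuit complexity [2]. Their witness for depth $d$ in two dimensions uses $\exp(O(d^2))$ copies, and they ask for efficient witnesses of deep circuits. For Haar-random targets, constantly many copies certify fidelity [2,3], and the dependence on the tolerance is now known exactly [4].

Constrained targets are less well understood. A conservation law, an energy window or a code restricts the target to a subspace, and the Haar results then no longer apply. Obstructions do occur. Gupta, He and O'Donnell constructed a superposition of product states that non-adaptive measurements confuse with the corresponding mixture [5]. Feng et al. found localizability transitions under random resource-free dynamics, which obstruct projected-ensemble witnesses [6]. These results do not say when certification must succeed. We therefore ask:

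> *How large must a subspace be to guarantee that the properties of its typical states can be certified locally?*

We answer this question with matching bounds, collected in Table I. Above each threshold, one explicit protocol works for every subspace. Below it, some subspace forces exponential cost.

**Table I.** Thresholds in the entropy density $s$. The function $\Gamma_*$ is defined in Eq. (2), and $\kappa=\Gamma_*(0)=1-\frac1{2\ln2}\approx0.279$. A dash marks a threshold not determined here.

| Property | Pauli bases | Arbitrary single-qubit measurements |
|---|---|---|
| More than $2^{mn}$ gates, $0<m<1$ | $(1+2m)/3$ | $m+\Gamma_*(m)$ |
| Entanglement between $\lfloor mn\rfloor$ given qubits and the rest, $\frac12\le m<1$ | $(1+2m)/3$ | – |
| Not fully separable | $1/3$ | $\kappa$ |
| Magic | $1/3$ | – |
| Full inseparability | $1$ | – |
| Fidelity | $1$ | $1$ |

Section II explains the ideas. Section III gives the protocol, Section IV the lower bounds, and Section V the applications. Full proofs are in the appendices.

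## II. Overview of methods and results

The target is drawn from an ensemble with a background state $\rho$, such as the maximally mixed state on a subspace. Two numbers govern certification. One is the entropy density $s$ of $\rho$. The other is the exponent $m$ of the free set, which says that there are about $\exp(2^{mn})$ distinct pure states lacking the property.

**Result 1 (informal).** *Random Pauli measurements certify any such property with constant sample complexity and robustness when $s>(1+2m)/3$. This condition cannot be relaxed.*

*Upper bound.* Relative to the background, the outcome probabilities of the target have Porter–Thomas fluctuations [7,8]. Some outcomes are therefore almost dark. We show that a free state can avoid them only by concentrating on an exponentially small set of outcomes.

We then test the conditional fidelity of Ref. [2], averaged over sites. Passing this test makes a reweighted outcome distribution nearly invariant under resampling one qubit. Strong subadditivity shows that so small a set cannot carry a nearly invariant distribution. Resampling dynamics also appears in Refs. [1,3]. The ingredient we add is an expansion bound for small sets that holds for every high-entropy background.

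*Lower bound.* Following Ref. [5], we compare a superposition over a random code with its dephased version. Their code has rate $10^{-10}$. We raise the rate to the capacity of the measurement and replace each codeword by a subspace of dimension about $2^{mn}$. This meets the upper bound along the whole line.

**Result 2 (informal).** *To rule out full separability, the target need not be random. Geometric entanglement density above $\kappa$ suffices, and no smaller constant does.*

## III. Mathematical framework and protocol

Logarithms are base two, $h$ is the binary entropy, and $S$ is the von Neumann entropy. All statements concern large $n$ with the other parameters fixed.

### A. Targets and free sets

A state $\rho$ has *entropy density at least $s$* if $\|\rho\|\le2^{-sn}$. A *$\rho$-random target* is
$$|\psi\rangle=v/\|v\|,\qquad v=\rho^{1/2}g,$$
where $g$ is a standard complex Gaussian vector. If $\rho$ is maximally mixed on a subspace, this is the Haar measure on that subspace.

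Reweighting by $\|v\|^2$ gives the Scrooge ensemble [9], which describes deep thermalization at finite temperature [10]. Since $\mathbb E\|v\|^4\le2$, an event of probability $q$ has Scrooge probability at most $\sqrt{2q}$. Our results therefore cover that ensemble too.

A free set $\mathcal F$ has *exponent at most $m$* if it is the convex hull of a set of states with a $1/n$-net in trace norm of size $\exp(2^{mn+o(n)})$. It may depend on $\rho$, but not on $g$.

Let $\mathcal C(G)$ be the convex hull of the normalized states obtained from $|0\cdots0\rangle$ by at most $G$ arbitrary linear two-qubit operators, with any ancillas finally projected on $|0\rangle$. This includes unitary circuits and all branches of measurement-assisted circuits.

**Lemma 1 (Exponents).** *Fully separable states and stabilizer mixtures have exponent $0$. For $m\ge1/2$, states separable between $\lfloor mn\rfloor$ given qubits and the rest have exponent at most $m$. For $m<1$ and $G\le2^{mn+o(n)}$, the set $\mathcal C(G)$ has exponent at most $m$.*

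### B. Measurement profiles

Each qubit is measured in a basis drawn independently from a list of $k$ bases. We require their $2k$ vectors, denoted $\mathsf X$, to form a 2-design. The Pauli bases are the main example. An outcome $x\in\mathsf X^n$ has probability $p_\sigma(x)=k^{-n}\langle x|\sigma|x\rangle$, and $\mathbb E_\sigma$ denotes expectation under $p_\sigma$.

A *profile* of the measurement is a concave function $\Gamma$ on $[0,1]$, with all difference quotients in $[-1,0]$, such that every qubit state $\xi$ obeys
$$\chi(\xi):=\log(2k)-H(p_\xi)\le\Gamma(S(\xi)).\tag{1}$$
With $J(r)=1-h(\frac{1+r}2)$, define
$$\Gamma_{\rm P}(b)=\frac{1-b}3,\qquad \Gamma_*(1-J(r))=\int_0^1J(ru)\,du.\tag{2}$$

**Lemma 2 (Profiles).** *The Pauli bases have profile $\Gamma_{\rm P}$. For every $\epsilon>0$, some finite list of bases has profile $\Gamma_*+\epsilon$. Moreover, $\Gamma_*(0)=\kappa$ and $\Gamma_*<\Gamma_{\rm P}$ on $[0,1)$.*

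The first statement is a known uncertainty relation [11].

### C. Protocol scheme and performance

For a site $i$, let $y=x_{-i}$ be the outcomes on the other sites, and let $\sigma_y$ be the projected state of qubit $i$. If $y$ has probability zero, set $\sigma_y=|0\rangle\langle0|$. For a function $a$ on $\mathsf X$, put
$$d_{i,y}(a)=\Big\|a-\Big(\sum_za(z)\Big)p_{\rho_y}\Big\|_1 .$$

Fix $\eta\in(0,1]$ and $\tau=\eta/2000$. Let $t(x)=p_\psi(x)/p_\rho(x)$, with $0/0=0$, and define
$$\begin{aligned}
\mathcal L&=\{x:p_\rho(x)<(2k)^{-n}/n\},\\
\omega(x)&=\mathbf 1[t(x)>\tau]/t(x),\\
\beta(x)&=\tfrac1n\textstyle\sum_i d_{i,y}\big(p_{\psi_y}(\cdot)\,\omega(y,\cdot)\big),\\
\mathsf e(x)&=\tfrac1n\textstyle\sum_i\big(2-3|\langle x_i|\psi_y\rangle|^2\big).
\end{aligned}$$
The last quantity is the local shadow estimator used in Refs. [1,2,12]. By the 2-design property, $\mathbb E_\sigma\mathsf e$ is the average of $1-\langle\psi_y|\sigma_y|\psi_y\rangle$ over $i$ and $y$. Our score is
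$$f=\eta\omega-\beta-\frac3\tau\mathbf 1_{\mathcal L}-\frac{96}{\tau^3}\mathbf 1[t\le\tau^2]-\frac4{\tau^3}\mathsf e.\tag{3}$$
It does not depend on the property. Evaluating it requires only $p_\psi$ and $p_\rho$ at $x$ and its $O(n)$ single-site neighbors.

> **Protocol 1.**
>
> **Input:** Copies of $\sigma$ and descriptions of $\psi$ and $\rho$.
>
> **Experiment:** Measure $T$ copies in random local bases.
>
> **Post-processing:** Accept if the empirical mean of $f$ exceeds $\eta/4$.

**Theorem 1 (Performance of Protocol 1).** *Fix a measurement with profile $\Gamma$, and $s,m\in[0,1]$ with $s>m+\Gamma(m)$. There are constants $\eta,\varepsilon>0$ such that the following holds for every $\rho$ of entropy density at least $s$ and every $\mathcal F$ of exponent at most $m$. Except with probability $\exp(-2^{\Omega(n)})$ over a $\rho$-random target, Protocol 1 with $T=O(\ln\delta^{-1})$ satisfies:*

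1. *(Soundness) Every $\sigma\in\mathcal F$ is rejected with probability at least $1-\delta$.*
2. *(Completeness) Every $\sigma$ with $\|\sigma-\psi\|_1\le\varepsilon$ is accepted with probability at least $1-\delta$.*

The proof is in Appendix B.

## IV. Matching lower bounds

We consider two models. The *Pauli model* permits any product of Pauli bases and has $\Gamma=\Gamma_{\rm P}$. The *general model* permits any product of single-qubit POVMs and has $\Gamma=\Gamma_*$. In both, the choice of measurement may depend on the target and on the outcomes from earlier copies.

**Theorem 2 (Hidden properties).** *In either model, fix $0\le m<1$ and $0<s<m+\Gamma(m)$. There are $\gamma>0$ and a subspace of dimension at least $2^{sn}$ with the following property. Except with probability $2^{-\Omega(n)}$, a Haar-random $\psi$ in the subspace has a partner $\sigma$ such that:*

1. *Under every permitted measurement, the two outcome distributions are within $2^{-\gamma n}$ in $\ell_1$ distance.*
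2. *The state $\sigma$ is a mixture of states preparable with $O(n2^{mn})$ unitary gates, and $\langle\psi|\sigma|\psi\rangle\le2^{-\gamma n}$.*
3. *In the Pauli model, all but the first $\lfloor mn\rfloor$ qubits of each component are in Pauli eigenstates.*
4. *If $m=0$, then $\sigma$ is fully separable. Yet $\psi$ has entanglement entropy at least $sn$ across a prescribed balanced cut, and fidelity at most $2^{-sn}$ with every product state.*

The proof is in Appendix C. Replacing the copies one at a time shows that distinguishing $\psi$ from $\sigma$ takes $\Omega(2^{\gamma n})$ copies.

The cost remains exponential if a window $A$ of at most $\gamma n/4$ qubits is set aside and then measured jointly and adaptively. Indeed, let $X_y$ be the difference of the unnormalized projected states on $A$. Expanding in Pauli operators gives
$$\sum_y\|X_y\|_1\le\sum_P\sum_y|\operatorname{tr}PX_y|\le4^{|A|}2^{-\gamma n}\le2^{-\gamma n/2}.$$

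## V. Certifying complexity, entanglement and magic

### A. Thresholds for typical targets

**Corollary 1.** *Consider an entry of Table I. For fixed $s$ above it, constantly many copies certify the property, with constant robustness, for typical states of every subspace of dimension at least $2^{sn}$. For fixed $s$ below it, typical states of some such subspace require $2^{\Omega(n)}$ copies.*

*Proof.* The positive statements follow from Theorem 1 and Lemmas 1 and 2. They are vacuous in the last two rows. The negative statements follow from Theorem 2. For circuit complexity, use a slightly smaller $m$ to absorb the factor $O(n)$. For the last two rows, take $m$ close to one. ∎

Thus, for $s>1/3$, the circuit complexity that Pauli measurements are guaranteed to certify has exponent exactly $(3s-1)/2$. For $s<1$, richer sets of bases do strictly better.

Theorem 2 also bears on the depth witnesses of Ref. [2, Theorems 2 and 3]. They assume entanglement at least $c|L|+1$ between the halves of a $2w\times2w$ window, where $|L|=2w^2$ and $w=\Theta(d)$.

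**Corollary 2.** *Under that hypothesis, $\exp(\Omega(d^2))$ copies can be necessary. This holds for every $c<2/3$ in the Pauli model and every $c<2\kappa$ in the general model.*

*Proof.* Apply Theorem 2 to the window with $m=0$ and $c/2<s<\Gamma(0)$, and put all other qubits in $|0\rangle$. The partner state is a mixture of product states. ∎

### B. Entanglement of arbitrary targets

**Theorem 3.** *Fix $\epsilon>0$. Let $\psi$ be any known pure state whose fidelity with every product state is at most $2^{-(\kappa+\epsilon)n}$. Then $O(\ln\delta^{-1})$ copies, measured in independent Haar-random single-qubit bases, distinguish $\psi$ from every fully separable state with error at most $\delta$ and constant robustness.*

The proof is in Appendix D. By Theorem 2(4), $\kappa$ cannot be replaced by a smaller constant for any non-adaptive single-qubit protocol with subexponential cost.

## VI. Discussion and outlook

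The Haar assumption in property certification can be replaced by a single entropy condition, and Table I gives its exact form. The thresholds are worst-case over subspaces, so a particular energy window may behave better. We have not optimized the large constants in Eq. (3), and we assume that the required outcome probabilities can be computed.

Behavior exactly on the boundary remains open. So does the extension of Theorem 3 to Pauli bases, to bipartite separability and to circuit depth.

## Appendix A: Exponents and profiles

### 1. Proof of Lemma 1

There are $2^{O(n^2)}$ stabilizer states. Pure states in dimension $D$ have $\epsilon$-nets of size $(C/\epsilon)^{2D}$, and products of these nets handle the separable sets.

For circuits we use Warren's bound in the following form [13, Theorem 6.2.1]: $q$ real polynomials of degree at most $d$ in $\ell$ variables, with $q\ge\ell\ge2$, have at most $(50dq/\ell)^\ell$ sign patterns.

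There are at most $(n+2G)^{2G}$ circuit layouts. In each, the unnormalized output $w$ is a polynomial of degree $G$ in $32G$ real parameters. Consider the $2^{O(n)}$ polynomials
$$\operatorname{Re}(w_a\bar w_b)-\theta\|w\|^2,\qquad\operatorname{Im}(w_a\bar w_b)-\theta\|w\|^2,$$
with $\theta\in8^{-n}\mathbb Z\cap[-1,1]$. Their signs determine the normalized state up to trace norm $O(2^{-n})$. Choosing one state per sign pattern gives a net of size $\exp(O(nG))$. ∎

### 2. Proof of Lemma 2

We use the expansion
$$J(r)=\frac1{\ln2}\sum_{j\ge1}\frac{r^{2j}}{2j(2j-1)}.$$
A qubit with Bloch vector $(r_1,r_2,r_3)$ of length $r$ has $S=1-J(r)$. For the Pauli bases, $\chi=\frac13\sum_aJ(r_a)\le J(r)/3$, because $\sum_ar_a^{2j}\le r^{2j}$.

The integral in Eq. (2) multiplies the $j$th term of the series by $1/(2j+1)$. This gives $\Gamma_*<\Gamma_{\rm P}$ for $r>0$, and $\Gamma_*(0)=(\ln2-\frac12)/\ln2=\kappa$.

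Also, $-\Gamma_*'$ is the average of $1/(2j+1)$ with weights proportional to $r^{2j-1}/(2j-1)$. It lies in $[0,1/3]$. Increasing $r$ shifts the weights toward larger $j$ and lowers this average. Since the entropy decreases with $r$, the function $\Gamma_*$ is concave.

Finally, take the union of many independent Haar rotations of the Pauli bases. This is a 2-design. By the uniform law of large numbers on the Bloch ball, $\chi(\xi)$ converges uniformly to $\Gamma_*(S(\xi))$. ∎

## Appendix B: Performance of Protocol 1

Fix $m'>m$ with $s>m'+\Gamma(m')$, and put $K=2^{(s-m')n}$. For a function $\nu$ on $\mathsf X^n$, define its *defect*
$$\operatorname{def}(\nu)=\frac1n\sum_{i,y}d_{i,y}(\nu(y,\cdot)).$$
This is a seminorm bounded by $2\|\nu\|_1$, and $\operatorname{def}(p_\rho)=0$.

### 1. Small sets expand

**Lemma S1.** *There is $\eta\in(0,1]$, independent of $n$ and $\rho$, with the following property. If $E\cap\mathcal L=\emptyset$ and $p_\rho(E)\le1/K$, then every $\nu\ge0$ supported on $E$ has $\operatorname{def}(\nu)\ge\eta\|\nu\|_1$.*

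*Proof.* Normalize $\nu$ and let $X\sim\nu$. Attach a quantum register $Q$ in the pure state
$$r_X=\frac{\rho^{1/2}|X\rangle\langle X|\rho^{1/2}}{\langle X|\rho|X\rangle}.$$
Write $D=D(\nu\|p_\rho)$ and $\bar r=\mathbb E\,r_X$. The support condition gives $D\ge(s-m')n$. Since $\sum_xp_\rho(x)r_x=\rho$, data processing gives
$$D\ge D(\bar r\|\rho)\ge sn-S(\bar r)=sn-I(X:Q).\tag{B1}$$

Let $a$ and $b$ be the averages of $\chi(\rho_y)$ and $S(\rho_y)$, over uniform $i$ and $y=X_{-i}$. By Eq. (1) and concavity, $a\le\Gamma(b)$.

For fixed $i$ and $y$, the states $r_{yz}$ lie in a space of dimension at most two. Their mixture under $p_{\rho_y}$ is proportional to $\rho^{1/2}(|y\rangle\langle y|\otimes I)\rho^{1/2}$, so it has entropy $S(\rho_y)$. Their mixture under $\nu(\cdot|y)$ has entropy $I(X_i:Q|X_{-i}=y)$.

The average of $\|\nu(\cdot|y)-p_{\rho_y}\|_1$ is $\operatorname{def}(\nu)$. Choose a common concave modulus of continuity for qubit entropy and for Shannon entropy on $2k$ letters. Let $\vartheta$ be its value at $\operatorname{def}(\nu)$. Jensen's inequality gives
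$$\sum_iH(X_i|X_{-i})\ge n(\log2k-a-\vartheta),\qquad\sum_iI(X_i:Q|X_{-i})\le n(b+\vartheta).$$

Because $\nu$ avoids $\mathcal L$, we have $D\le n\log2k-H(X)+\log n$. Han's dual total correlation [14] therefore satisfies
$$C:=H(X)-\sum_iH(X_i|X_{-i})\le n(a+\vartheta)-D+\log n.\tag{B2}$$

We bound $C$ from below in two ways. First, $C\ge0$ by the chain rule. With $D\ge(s-m')n$, this yields
$$s\le a+m'+\vartheta+o(1).$$
Second, strong subadditivity gives $H(X|Q)\ge\sum_iH(X_i|X_{-i}Q)$. Hence $C\ge I(X:Q)-n(b+\vartheta)$. When this is combined with Eqs. (B1) and (B2), $D$ cancels:
$$s\le a+b+2\vartheta+o(1).$$

Now $\Gamma$ is nonincreasing and $b+\Gamma(b)$ is nondecreasing, so
$$a+\min(b,m')\le\Gamma(b)+\min(b,m')\le m'+\Gamma(m').$$
Thus $2\vartheta\ge s-m'-\Gamma(m')-o(1)$, which bounds the defect away from zero. ∎

### 2. Dark outcomes

We use Gaussian concentration [15]: an $L$-Lipschitz real function of $g$ deviates from its mean by more than $u$ with probability at most $2\exp(-u^2/L^2)$. Let $\mathcal N$ be the net in the definition of $\mathcal F$.

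**Lemma S2.** *Except with probability $\exp(-2^{\Omega(n)})$:*

1. *$p_\psi(\mathcal L)\le16/n$, and $p_\rho(t\le\theta)\le10\theta$ for $\theta\in\{\tau,\tau^2\}$.*
2. *For every $\phi\in\mathcal N$, the set $F_\phi=\{x\notin\mathcal L:p_\phi(x)\le Kp_\rho(x)\}$ satisfies*
$$p_\phi(F_\phi)\le32\tau^{-2}p_\phi(t\le\tau^2)+1/n.$$

*Proof.* Both $\|v\|$ and $\|v\|\sqrt{p_\psi(\mathcal L)}$ are $2^{-sn/2}$-Lipschitz. Their second moments are $1$ and $p_\rho(\mathcal L)\le1/n$. We may therefore assume $1/2\le\|v\|\le2$ and $p_\psi(\mathcal L)\le16/n$.

When $p_\rho(x)>0$, the variable $\zeta_x=\langle x|v\rangle/\sqrt{\langle x|\rho|x\rangle}$ is a standard complex Gaussian, and $t(x)=|\zeta_x|^2/\|v\|^2$. For any subprobability measure $\mu\le Ap_\rho$,
$$\sum_x\mu(x)|\zeta_x|^2\le A\|v\|^2\le A2^{-sn}\|g\|^2.$$
By linearity and Cauchy–Schwarz, if $\lambda$ is $L$-Lipschitz, then $\sum_x\mu(x)\lambda(|\zeta_x|)$ is $L\sqrt{A2^{-sn}}$-Lipschitz in $g$.

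For item 1, take $\mu=p_\rho$. Let $\lambda$ fall linearly from one to zero on $[2\sqrt\theta,3\sqrt\theta]$. The sum bounds $p_\rho(t\le\theta)$ from above and has mean at most $9\theta$. Concentration gives the claim.

For item 2, take $\mu=p_\phi\mathbf 1_{F_\phi}$, which does not depend on $g$. Let $\lambda$ fall from one to zero on $[\tau/4,\tau/2]$. The sum is at most $p_\phi(t\le\tau^2)$, and its mean is at least $\tau^2p_\phi(F_\phi)/32$. A deviation of $\tau^2/(32n)$ has probability $\exp(-\Omega(2^{m'n}/n^2))$. Since $m'>m$, a union bound over $\mathcal N$ applies. ∎

### 3. Proof of Theorem 1

Take $\eta$ from Lemma S1 and assume the conclusions of Lemma S2.

*Completeness.* We have $p_\psi\omega=p_\rho\mathbf 1[t>\tau]$. Hence
$$\mathbb E_\psi\omega\ge1-10\tau,\qquad\mathbb E_\psi\beta=\operatorname{def}(p_\rho\mathbf 1[t\le\tau])\le20\tau.$$
Also $p_\psi(t\le\tau^2)\le10\tau^4$ and $\mathbb E_\psi\mathsf e=0$. Substituting in Eq. (3),
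$$\mathbb E_\psi f\ge\eta-990\tau-48/(\tau n)\ge\eta/2.$$

*Soundness.* Fix $\phi\in\mathcal N$. Put $\nu=p_\phi\omega$, and let $E$ be the complement of $\mathcal L\cup F_\phi$. On $E$ we have $p_\phi>Kp_\rho$, so $p_\rho(E)\le1/K$. Apply Lemma S1 to $\nu\mathbf 1_E$, and then use $\omega\le1/\tau$ and Lemma S2:
$$\begin{aligned}\operatorname{def}(\nu)&\ge\eta\|\nu\|_1-3\nu(E^c)\\&\ge\eta\,\mathbb E_\phi\omega-\frac3\tau p_\phi(\mathcal L)-\frac{96}{\tau^3}p_\phi(t\le\tau^2)-\frac3{\tau n}.\end{aligned}$$

On the other hand, replacing $\phi_y$ by $\psi_y$ inside the defect gives
$$\begin{aligned}\operatorname{def}(\nu)&\le\mathbb E_\phi\beta+\frac2\tau\,\mathbb E_{i,y}\|\phi_y-\psi_y\|_1\\&\le\mathbb E_\phi\beta+\frac4\tau\sqrt{\mathbb E_\phi\mathsf e}\;\le\;\mathbb E_\phi\beta+\tau+\frac4{\tau^3}\mathbb E_\phi\mathsf e.\end{aligned}$$
The second step uses the Fuchs–van de Graaf and Jensen inequalities.

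Together these bounds give $\mathbb E_\phi f\le\tau+3/(\tau n)$. Since $\|f\|_\infty\le110/\tau^3$, the net property and linearity give $\mathbb E_\sigma f\le3\tau\le\eta/8$ on all of $\mathcal F$.

Set $\varepsilon=\eta\tau^3/880$. Every state within $\varepsilon$ of $\psi$ has mean score at least $3\eta/8$. Hoeffding's inequality completes the proof. ∎

## Appendix C: Proof of Theorem 2

### 1. The code

Choose $\max(0,s-m)<R<R'<\Gamma(m)$, and let $N=\lceil2^{Rn}\rceil$. Note that $R+m<1$. We define a projector $\Pi_0$ of rank $M$ and a product state $\xi=\bigotimes_i\xi_i$.

- **Pauli model.** Let $\Pi_0$ be the identity on the first $\lfloor mn\rfloor$ qubits and $|0\rangle\langle0|$ on the others. Put $\xi=\Pi_0/M$.
- **General model.** Choose $\alpha<1/2$ with $h(\alpha)=m$. Let $\Pi_0$ project on strings of weight $\lfloor\alpha n\rfloor$, and put $\xi_i=\operatorname{diag}(1-\alpha,\alpha)$.

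In both cases, $2^{mn}/\operatorname{poly}(n)\le M\le2^{mn}$ and $\Pi_0/M\le O(n)\,\xi$.

Draw $U_1,\ldots,U_N$ as products of independent single-qubit unitaries. These are uniform Cliffords in the Pauli model and Haar unitaries in the general model. Put
$$\Pi_c=U_c\Pi_0U_c^\dagger,\qquad\rho=\frac1{NM}\sum_c\Pi_c.$$
Since $\mathbb E\Pi_c=M2^{-n}I$, Markov's inequality gives, with high probability,
$$\frac1{NM}\sum_{c\ne c'}\operatorname{tr}\Pi_c\Pi_{c'}\le nNM2^{-n}=2^{-\Omega(n)}.\tag{C1}$$

We also use the matrix Chernoff bound [16]. For independent $0\le A_c\le I$ in dimension at most $2^n$ with $\|\sum_c\mathbb EA_c\|\le2$, it gives $\Pr[\|\sum_cA_c\|\ge n]\le2^n(6/n)^n$. Thus, with high probability, $\|\sum_c\Pi_c\|\le n$. If $m=0$, the same bound shows that the marginals of $\rho$ on the two halves have norm at most $n/N$.

### 2. Every measurement decodes

Every qubit POVM is a post-processed mixture of rank-one POVMs with at most four outcomes [17]. It therefore suffices to treat a fixed net of $2^{O(n^2)}$ permitted rank-one product measurements, accurate to $2^{-n}$.

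Fix one such measurement $\{E_x\}$, and define
$$P_c(x)=\frac{\operatorname{tr}E_x\Pi_c}{NM},\qquad\mathrm{err}=1-\sum_x\max_cP_c(x).$$
This is the least error in guessing a uniform $c$ from the outcome. We bound it by Shannon's random-coding argument. Let
$$\Lambda_c(x)=2^n\operatorname{tr}(E_xU_c\xi U_c^\dagger)/\operatorname{tr}E_x,$$
and decode to $c$ if it is the only label with $\Lambda_c(x)\ge2^{R'n}$.

Suppose first that the input is $U_c\xi U_c^\dagger$, and let $r_i$ be the Bloch length of $\xi_i$. Over $U_c$ and the outcome,
$$\log\Lambda_c=\sum_i\log(1+r_iu_i),$$
where the $u_i$ are independent with laws $(1+r_iu)\pi(du)$. In the general model, $\pi$ is uniform on $[-1,1]$. In the Pauli model, it has mass $2/3$ at $0$ and $1/6$ at each of $\pm1$. Neither law depends on the chosen measurement.

The mean of the sum is $\sum_i\int J(r_iu)\pi(du)\ge n\Gamma(m)$. Its terms have finite exponential moments near zero. Chernoff's bound therefore gives $\Pr[\Lambda_c<2^{R'n}]\le2^{-\Omega(n)}$. Using the actual input $\Pi_c/M$ costs only a factor $O(n)$.

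For $c'\ne c$, independence gives $\mathbb E\Lambda_{c'}=1$. Some wrong label thus passes with probability at most $N2^{-R'n}$. Hence $\mathbb E\,\mathrm{err}\le2^{-\gamma_1n}$ for some $0<\gamma_1<R/4$.

Changing one $U_c$ changes $\mathrm{err}$ by at most $1/N$. McDiarmid's inequality [15] gives $\mathrm{err}\le2^{1-\gamma_1n}$, except with probability $\exp(-2N4^{-\gamma_1n})$. By a union bound, this holds on the entire net. Fix a code with all the properties obtained so far.

### 3. Coherence is invisible

Take independent standard complex Gaussian vectors $g_c$, and set
$$v_c=\frac{\Pi_cg_c}{\sqrt{NM}},\qquad v=\sum_cv_c,\qquad\tilde\sigma=\sum_cv_cv_c^\dagger.$$
The vector $v$ is Gaussian with covariance $\rho$. Let $\psi'$ and $\sigma$ be the normalizations of $vv^\dagger$ and $\tilde\sigma$.

For a measurement in the net, let $q$ and $\tilde q$ be the outcome weights of $vv^\dagger$ and $\tilde\sigma$. Their difference at $x$ is $\sum_{c\ne c'}a_c\bar a_{c'}$, where the $a_c$ are independent complex Gaussians of variance $P_c(x)$. With $P=\sum_cP_c$,
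$$\mathbb E|q(x)-\tilde q(x)|^2=\sum_{c\ne c'}P_cP_{c'}\le2P\big(P-\max_cP_c\big).$$
Cauchy–Schwarz then gives
$$\mathbb E\|\sqrt q-\sqrt{\tilde q}\|_2^2\le\mathbb E\|q-\tilde q\|_1\le\sqrt{2\,\mathrm{err}}.$$

As functions of $(g_c)$, the vectors $\sqrt q$ and $\sqrt{\tilde q}$ are Lipschitz in $\ell_2$ with constants $\|\rho\|^{1/2}\le\sqrt{n/N}$ and $N^{-1/2}$. Their distance therefore exceeds its mean by $N^{-1/4}$ with probability at most $2\exp(-\sqrt N/(4n))$. This is small enough for a union bound over the net. The two normalizations are likewise $1\pm2^{-\Omega(n)}$. This proves item 1 for $\psi'$.

Each $U_c^\dagger v_c$ has at most $M$ nonzero amplitudes, and such a state can be prepared with $O(nM)$ gates [18]. By concentration, $\max_c\|v_c\|^2\le n^2/N$. Hence $\tilde\sigma\le(n^2/N)\sum_c\Pi_c$ and $\|\sigma\|\le2n^3/N$. This proves item 2 for any target. Item 3 holds by construction.

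### 4. Passing to a subspace

Let $B$ be the matrix whose $NM$ columns are orthonormal bases for the ranges of the $\Pi_c$. Then $v=Bg/\sqrt{NM}$ for a standard Gaussian $g\in\mathbb C^{NM}$. Write $B=V|B|$ with $V$ an isometry, which is possible because $NM\le2^n$.

The range of $V$ has dimension $NM\ge2^{sn}$. Put $v_*=Vg/\sqrt{NM}$, and let $\psi$ be its normalization, which is Haar-random in that range. Since $(\sqrt u-1)^2\le(u-1)^2$, Eq. (C1) gives
$$\mathbb E\|v-v_*\|^2\le\frac{\|B^\dagger B-I\|_F^2}{NM}\le2^{-\Omega(n)}.$$
By Markov's inequality, $\|\psi-\psi'\|_1\le2^{-\Omega(n)}$ except with probability $2^{-\Omega(n)}$. So item 1 holds for $\psi$.

For item 4 we need a stronger comparison. When $m=0$, the off-diagonal entries of $B^\dagger B$ have mean square $2^{-n}$. Thus $\mathbb E\|B^\dagger B-I\|_F^2\le N^22^{-n}=o(1)$, because $R<1/3$. We may therefore also require $B^\dagger B\ge I/2$ when fixing the code. The covariance $\rho_*$ of $v_*$ then satisfies $\rho_*\le2\rho$.

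For the halves $L$ and $\bar L$, Wick's formula gives
$$\mathbb E\operatorname{tr}\big[(\operatorname{tr}_{\bar L}v_*v_*^\dagger)^2\big]=\operatorname{tr}\rho_{*L}^2+\operatorname{tr}\rho_{*\bar L}^2\le4n/N.$$
Since $R>s$, Markov's inequality gives $S(\psi_L)\ge-\log\operatorname{tr}\psi_L^2\ge sn$, except with probability $2^{-\Omega(n)}$.

For each product state $\phi$, the inequality $|\langle\phi|v_*\rangle|^2\le n^3/N$ fails with probability at most $\exp(-n^3)$. A $2^{-n}$-net of product states has size $2^{O(n^2)}$, so a union bound proves the fidelity statement. Finally, each $v_c$ is a product vector when $m=0$. ∎

## Appendix D: Proof of Theorem 3

The outcome has density $q_\sigma(x)=2^n\langle x|\sigma|x\rangle$ with respect to the product Haar measure. We use the bounded score
$$f'=\mathsf e+\mathbf 1[q_\psi<1/n].$$
Clearly $\mathbb E_\psi f'\le1/n$. Choose $0<\alpha<1/2$ with $h(\alpha)\le\epsilon/4$. We show that every pure product state $\phi$ has $\mathbb E_\phi f'\ge\alpha^4/324$. Linearity and Hoeffding's inequality then prove the theorem, including robustness.

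By local unitary invariance, take $\phi=|0^n\rangle$. All probabilities below refer to $q_\phi$. Since $\mathbb E_\phi\mathsf e\ge0$, we may assume $\Pr[q_\psi<1/n]\le\alpha/4$. Define
$$z_i=\frac{\langle x_i|1\rangle}{\langle x_i|0\rangle},\qquad W(z)=\frac{\langle x|\psi\rangle}{\langle x|0^n\rangle}=\sum_{A\subseteq[n]}\psi_A\prod_{i\in A}z_i,\qquad\mathcal D=\sum_iz_i\partial_i.$$
The $z_i$ are independent and rotation-invariant, with $\mathbb E|z_i|^2=1$. The monomials are therefore orthonormal.

*Low degrees are negligible.* Write $W=W_0+W_1$, where $W_0$ contains the degrees below $\alpha n$. The hypothesis gives
$$\mathbb E|W_0|^2\le2^{-(\kappa+3\epsilon/4)n},\qquad\mathbb E|\mathcal DW_0|^2\le n^22^{-(\kappa+3\epsilon/4)n}.$$
The variable $\log q_\phi$ is a sum of independent terms with mean $\int_0^12u\log(2u)\,du=\kappa$. Except with probability $\alpha/4+o(1)$, we thus have
$$|W|^2=q_\psi/q_\phi\ge2^{-(\kappa+\epsilon/4)n}/n.$$
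By Markov's inequality, outside a further event of probability $o(1)$, both $|W_0|$ and $|\mathcal DW_0|$ are $o(|W|)$.

*High degrees wind quickly.* For almost every $z$, the polynomial $\zeta\mapsto W_1(\zeta z)$ is nonzero. It has at most $n$ roots $w$, of which at least $\alpha n$ are zero. On the unit circle,
$$\operatorname{Re}\frac{\mathcal DW_1}{W_1}(\zeta z)=\sum_w\operatorname{Re}\frac\zeta{\zeta-w}=\sum_w\Big(\frac12+\frac{1-|w|^2}{2|\zeta-w|^2}\Big).$$
Roots in the closed unit disk contribute at least $\alpha n$. The contribution $Y$ of the other roots is at most $n/2$ and has mean zero over $\zeta$. Hence
$$\Pr_\zeta[Y\ge-\alpha n/2]\ge\frac\alpha{1+\alpha}\ge\frac{2\alpha}3.$$
Since $\zeta z$ has the law of $z$, we get $|\mathcal DW_1/W_1|\ge\alpha n/2$ with probability at least $2\alpha/3$. Together with the previous step, $|\mathcal DW/W|\ge\alpha n/3$ with probability at least $\alpha/3$. Thus
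$$\mathbb E|\mathcal DW/W|\ge\alpha^2n/9.\tag{D1}$$

*Conditional fidelity limits the winding.* For $y=x_{-i}$,
$$\frac{z_i\partial_iW}W=\frac{\langle x_i|1\rangle\langle1|\psi_y\rangle}{\langle x_i|\psi_y\rangle}.$$
The outcome $x_i$ is independent of $y$ and has density $2|\langle x_i|0\rangle|^2$. Using $2|\langle x_i|0\rangle|^2|\langle x_i|1\rangle|\le1$, we obtain
$$\mathbb E_{x_i}\Big|\frac{z_i\partial_iW}W\Big|\le|\langle1|\psi_y\rangle|\int_0^1u^{-1/2}du=2|\langle1|\psi_y\rangle|.$$
The average of $|\langle1|\psi_y\rangle|^2$ over $i$ and $y$ is $\mathbb E_\phi\mathsf e$. Therefore $\mathbb E|\mathcal DW/W|\le2n\sqrt{\mathbb E_\phi\mathsf e}$. Comparison with Eq. (D1) gives $\mathbb E_\phi\mathsf e\ge\alpha^4/324$. ∎
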